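# Capping SIS epidemics at least cost: When local state dependent distancing is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the continuous-time networked susceptible-infected-susceptible (SIS) model in which each subpopulation can scale down its own infection rate. The reciprocal of the scaling factor is called its effort. We ask whether a central planner, who knows the network and may use any time-varying policy, can enforce an infection cap more cheaply than agents that do nothing below the cap and just enough at the cap. Suppose that the disease is endemic and that the agents share a cap $\bar x$, a healing rate and a per-capita cost that is linear in effort. We show that on every connected network with reciprocal contacts the planner saves at most a constant, independent of the horizon. If all caps bind, the same holds on directed networks whose opposite contact rates differ by a factor of at most $1/(1-\bar x)$. This factor is sharp, and beyond it we find the exact worst-case ratio of total efforts. For convex costs and arbitrarily switching reciprocal networks, a memoryless local rule spends at most a constant more than any planner who enforces a prescribed spectral bound at every instant. Finally, smooth memoryless local rules can have all interior least-cost eradicating allocations as equilibria, for privately known linear costs, if and only if the network is reciprocal for some weights.

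## 1. Introduction

Distancing measures are often decided region by region. A local authority sees its own case numbers, but it knows little about the contact network and has no say over its neighbors. Since infections cross borders, one expects such a patchwork of decisions to cost more than a coordinated plan. This paper examines that expectation for the SIS model.

In the networked SIS model, each agent is a subpopulation whose members are infected through contacts and recover without immunity. If the reproduction number exceeds one, the infection levels approach an endemic equilibrium (Lajmanovich and Yorke, 1976), which may lie above the capacity of the healthcare system.

One line of work addresses this by local feedback. Wang et al. (2021) let an agent with infection level $x_i$ scale its contacts by $1-2x_i$, and show in discrete time that all levels stay below one half. Wang et al. (2022) treat continuous time and agent-specific caps, and leave time-varying graphs for future work. Samadi et al. (2026) enforce caps in networked SIR models with barrier functions. Time-invariant local feedback on the healing rates cannot eradicate the disease (Ye et al., 2022), whereas local adaptive gains can (Walsh et al., 2023). These results concern safety and convergence, and they do not show that the cost incurred is minimal.

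A second line of work minimizes cost using knowledge of the network. The cheapest constant allocation with a given decay rate solves a convex program (Preciado et al., 2013, 2014; Ma et al., 2020), which can also be solved by exchanging messages (Enyioha et al., 2015). Caiza et al. (2026) optimize local reproduction numbers and report larger budgets than centralized designs. Talaei et al. (2026) impose a spectral constraint at each stage of a predictive controller, without a guarantee of global optimality. For a single SIR population, holding the infection at capacity is known to be optimal (Miclo et al., 2022). On networks, few exact solutions of nonlinear optimal control problems are known; see Nowzari et al. (2016).

We connect the two lines by showing that, on reciprocal networks, an agent's own infection level measures what its effort is worth to the whole network. To our knowledge, neither the optimality results below nor their sharp limits were known.

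*Contributions:* We consider the deterministic continuous-time model with exact local measurements and costs that are convex in effort. Except in (iv), the network is fixed and strongly connected, and the disease is endemic.

(i) On a reciprocal network, an explicit local rule is efficient: no policy attains infection levels at least as low at a lower long-run cost. The rule $1-2x_i$ is a special case, for a cost that does not depend on the network; see Theorem 1.

(ii) A local threshold rule enforces the caps at least cost, up to a constant independent of the horizon. This holds on reciprocal networks with linear costs matched to the caps. It also holds for a common healing rate and binding caps under a pairwise condition; see Theorem 2.

(iii) For identical agents with binding caps, we find the exact loss caused by asymmetric contacts. There is no loss up to the asymmetry $1/(1-\bar x)$; see Theorem 3.

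(iv) On arbitrarily switching reciprocal networks, a memoryless local rule costs at most a constant more than re-solving the centralized spectral allocation problem at every instant; see Theorem 4.

(v) For linear costs, smooth memoryless rules can implement the interior solutions of that allocation problem only on reciprocal networks; see Theorem 5.

Several tools are borrowed. We certify steady operation with storage functions, as in Angeli et al. (2012), and the Jensen step in Theorem 1 is the one behind the inequality of Friedland and Karlin (1975). Our local rule resembles drift-plus-penalty control (Neely, 2010), and decentralized optimality has been shown for flow networks by Blanchini et al. (2016). We also use geometric symmetrization (Schwenk, 1986) and a symmetry argument for anonymous agents (Angluin, 1980).

*Outline:* Section 2 formulates the problem and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

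*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $\rho(\cdot)$ for the spectral radius. Vector inequalities are entrywise. For a convex function $C$ on $[1,\infty)$, $\partial C(u)$ is the set of all $p$ such that $C(v)\ge C(u)+p(v-u)$ for every $v\ge1$. Relations involving controls or time derivatives hold for almost every $t$.

## 2. Problem Formulation

### 2.1 SIS model with distancing

Consider $n$ agents with sizes $N_i>0$, healing rates $\gamma_i>0$ and a nonnegative matrix $B=[\beta_{ij}]$ of infection rates. Agent $i$ scales its infection rate by $b_i(t)\in(0,1]$. In terms of its *effort* $u_i=1/b_i\ge1$, its infected fraction obeys

$$\dot x_i=\frac{(1-x_i)(Bx)_i}{u_i}-\gamma_ix_i. \tag{1}$$

The set $(0,1)^n$ is invariant. Let $R_0=\rho(\operatorname{diag}(\gamma_i)^{-1}B)$.

The network has *asymmetry at most* $K\ge1$ if

$$N_i\beta_{ij}\le K\,N_j\beta_{ji}\qquad\text{for all } i,j\in[n]. \tag{2}$$

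It is *reciprocal* if (2) holds with $K=1$. This says that group $i$ has as many contacts with group $j$ as $j$ has with $i$, and it holds in the mobility model of Ma et al. (2020). The proofs allow any positive weights $N_i$. Hence $\beta_{ij}=\beta_ia_{ij}$ with symmetric $[a_{ij}]$ is also reciprocal, with $N_i=1/\beta_i$.

### 2.2 Problem statement

A *policy* is any measurable function $v:[0,\infty)\to[1,\infty)^n$. This includes the signal produced by any centralized controller. Its trajectory from the given initial state $x(0)$ is denoted by $y$, and its cost is

$$J_T(v)=\int_0^TC(v(t))\,dt,\qquad C(v)=\sum_{i}C_i(v_i). \tag{3}$$

Given caps $\bar x_i\in(0,1)$, a policy is *safe* if $y_i(t)\le\bar x_i$ for all $i$ and $t$.

**Definition 1.** A safe policy $u$ is *optimal* if there is a constant $D$ such that $J_T(u)\le J_T(v)+D$ for every $T\ge0$ and every safe policy $v$.

The constant may depend on the model data and on $x(0)$. In particular, an optimal policy minimizes the long-run average cost. We ask when local decisions produce an optimal policy.

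### 2.3 Local policy makers

Under the *threshold rule*, an agent makes no extra effort below its cap:

$$x_i\le\bar x_i,\qquad u_i\ge1,\qquad (u_i-1)(\bar x_i-x_i)=0. \tag{4}$$

At the cap, it limits its own rate of new infections to $\gamma_i\bar x_i$.

More generally, under the *price rule*, agent $i$ minimizes $C_i(u)-p_i(x_i)u$ over $u\ge1$. That is,

$$p_i(x_i)\in\partial C_i(u_i),\qquad p_i(s)=\lambda N_i\gamma_i\frac{s^2}{1-s}, \tag{5}$$

where $\lambda>0$ is common to all agents. The threshold rule is the price rule of the *matched costs*

$$C_i(u)=p_i(\bar x_i)\,(u-1). \tag{6}$$

We say that the agents are *identical* if they have a common healing rate $\gamma$, a common cap $\bar x$ and costs $C_i(u)=N_i(u-1)$. Their sizes and contacts may differ. These costs are matched, with $\lambda=(1-\bar x)/(\gamma\bar x^2)$.

## 3. Main Results

We use the following assumptions.

**Assumption 1.** $B$ is irreducible and $R_0>1$.

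**Assumption 2.** Each $C_i$ is continuous, convex and strictly increasing on $[1,\infty)$, with $C_i(1)=0$.

**Assumption 3.** $x(0)\in(0,1)^n$, and the initial price of each agent is below $\bar p_i=\lim_{u\to\infty}C_i(u)/u\in(0,\infty]$, where $C_i$ is the cost defining the rule. For the threshold rule, this means $0<x_i(0)<\bar x_i$.

Convexity in effort is the assumption of Preciado et al. (2013), and the linear cost is the one used by Ma et al. (2020). Closed-loop solutions exist by Lemma 1 in the Appendix. The results hold for each such solution $(x,u)$.

**Theorem 1.** Consider (1) with the price rule (5) under Assumptions 1–3, on a reciprocal network. The closed loop has a unique endemic equilibrium $x^*$, with effort $u^*$, and $x(t)\to x^*$ exponentially. Define the infection burden

$$H(y)=-\sum_ip_i(x_i^*)u_i^*\log(1-y_i).$$

There is a constant $D$ such that, for every policy $v$ and every $T\ge0$,

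$$J_T(u)+\int_0^TH(x)\,dt\ \le\ J_T(v)+\int_0^TH(y)\,dt+D. \tag{7}$$

In particular, if $\limsup_{t\to\infty}y_i(t)\le x_i^*$ for all $i$, then

$$\liminf_{T\to\infty}J_T(v)/T\ \ge\ \lim_{T\to\infty}J_T(u)/T=C(u^*).$$

Any rule $b_i=\varphi_i(x_i)$ in which $\varphi_i$ decreases continuously and strictly from $1$ to $0$ on $[0,\bar x_i]$ is a price rule. Its cost is given by $C_i'(u)=p_i(\varphi_i^{-1}(1/u))$, which does not involve $B$. For example, with a common healing rate and $\lambda=2/\gamma$, the rule $b_i=1-2x_i$ of Wang et al. (2021) corresponds to

$$C_i=N_i\Big(\frac1{b_i}-1+3\log b_i-4\log\frac{1+b_i}2\Big).$$

For this one cost, that rule is efficient on all reciprocal networks satisfying Assumption 1.

We turn to prescribed caps. Some of the results need the caps to bind, in the following sense.

**Assumption 4.** For all $i$, $\ \bar u_i:=\dfrac{1-\bar x_i}{\gamma_i\bar x_i}\sum_j\beta_{ij}\bar x_j\ge1$.

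If $B$ has equal row sums, as in the endemic analysis of Wang et al. (2021), and the agents are identical, this says only that the uncontrolled endemic level $1-1/R_0$ is at least $\bar x$.

**Theorem 2.** Under Assumptions 1–3, the threshold rule is optimal in each of the following cases.

(a) The network is reciprocal and the costs are the matched costs (6).

(b) The healing rate $\gamma$ is common, Assumption 4 holds, and for some positive $c_i\in\partial C_i(\bar u_i)$,

$$(1-\bar x_j)\,w_{ij}\le w_{ji}\quad\text{for all } i,j,\qquad\text{where } w_{ij}=\frac{c_i(1-\bar x_i)\beta_{ij}\bar x_j}{\gamma\bar x_i}. \tag{8}$$

Case (a) covers identical agents on a reciprocal network, whether or not all of them reach the cap. Case (b) allows directed networks, unequal caps and nonlinear costs. There, $w_{ij}$ is the cost that agent $j$ imposes on agent $i$, valued at the marginal cost of $i$.

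For identical agents, (8) says that the asymmetry is at most $1/(1-\bar x)$. With a cap of one half, opposite contact rates may thus differ by a factor of two at no long-run loss. To describe what happens beyond this, define the mean total effort

$$E(v)=\liminf_{T\to\infty}\frac1T\int_0^T\sum_iN_iv_i\,dt,$$

which is the average cost plus the baseline $\sum_iN_i$. Let $E^*$ be its infimum over safe policies, and let

$$\kappa(K,\bar x)=\begin{cases}1,&K(1-\bar x)\le1,\\[1ex]\dfrac{(K+1)(1-\bar x)}{2\sqrt{K(1-\bar x)}-\bar x},&K(1-\bar x)>1.\end{cases} \tag{9}$$

In the second case $\kappa(K,\bar x)>1$. Note that $\kappa(K,0)=(K+1)/(2\sqrt K)$.

An *anonymous controller* is a deterministic causal map from an agent's own history of infection levels and new infections to its effort, used by all agents of the same size. It may have any amount of memory. We require its closed loop to have a unique solution on every network.

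**Theorem 3.** Consider identical agents under Assumptions 1 and 3, on networks of asymmetry at most $K$. Let $u$ be the threshold rule.

(i) $E(u)\le\kappa(K,0)\,E^*$.

(ii) Under Assumption 4, $E(u)\le\kappa(K,\bar x)\,E^*$. For every $K$ and $\bar x$, equality holds on some such network with two agents.

(iii) For every safe anonymous controller, the supremum of $E/E^*$ over these networks and initial states is at least $(1-\bar x)\,\kappa(K,0)$.

Thus the factor $1/(1-\bar x)$ cannot be improved. Moreover, as the cap tends to zero, $(K+1)/(2\sqrt K)$ is the best ratio that an anonymous controller can guarantee, and the threshold rule attains it. For $K=2$ this ratio is about $1.06$.

Next, we let the network change and allow the target level to decay. Fix $0\le\alpha<\min_i\gamma_i$, and put $\theta_i=\gamma_i-\alpha$ and $\xi=e^{\alpha t}x$. Consider the rule

$$p_i(\xi_i)\in\partial C_i(u_i),\qquad p_i(s)=\lambda N_i\theta_is^2. \tag{10}$$

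**Theorem 4.** Let $B(t)$ be nonnegative, measurable and bounded, and let it satisfy (2) at all times with fixed $N_i$ and $K$. Under Assumptions 2 and 3, the rule (10) gives $x(t)=O(e^{-\alpha t})$. For every policy $v$ such that

$$\kappa(K,0)\,\rho\big(\operatorname{diag}(\theta_iv_i(t))^{-1}B(t)\big)\le1\qquad\text{for all } t, \tag{11}$$

and every $T\ge0$,

$$J_T(u)\le J_T(v)+\frac\lambda2\sum_iN_i\,x_i(0)^2\,u_i^0, \tag{12}$$

where $u_i^0$ is the least effort allowed by (10) at time zero.

For reciprocal networks, (11) is the decay-rate constraint of Preciado et al. (2013), imposed at each instant. The constant in (12) depends neither on the networks nor on how often they switch, and no connectivity is needed. For identical agents with $\alpha=0$ and $\lambda=1/(\gamma\bar x^2)$, the rule (10) is the threshold rule and the constant is at most $\sum_iN_i/(2\gamma)$. This is the cost of halving all contacts for half an infectious period. The comparison class differs from that of Theorem 2: on switching networks, nothing is claimed against safe policies that violate (11).

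Finally, we ask whether better memoryless rules could remove the need for reciprocity in the eradication problem. For constant $B$, $\alpha>0$ and positive weights $c_i$, the centralized problem is

$$\min_{u\ge\mathbf 1}\ \sum_ic_i(u_i-1)\quad\text{subject to}\quad\rho\big(\operatorname{diag}(\theta_iu_i)^{-1}B\big)\le1. \tag{13}$$

Call $(u,c)$ an *interior optimal pair* if $u>\mathbf 1$ and $u$ solves (13).

**Definition 2.** A *smooth memoryless rule* consists of continuously differentiable functions $\chi_i(u_i,c_i)>0$, giving the scaled level $\xi_i$ at which agent $i$ with weight $c_i$ applies effort $u_i>1$. The rule *implements* $(u,c)$ if the levels $\xi_i=\chi_i(u_i,c_i)$ satisfy $B\xi=\operatorname{diag}(\theta_iu_i)\xi$.

The last equation is the equilibrium condition for $\xi$ in the limit $x\to0$. The functions $\chi_i$ may be designed with full knowledge of $B$, but each ignores the weights and states of the other agents.

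**Theorem 5.** Under Assumption 1, interior optimal pairs exist. On a reciprocal network, the rule (10), for which $\chi_i=\sqrt{c_i/(\lambda N_i\theta_i)}$, implements all of them. Conversely, suppose that some smooth memoryless rule implements all interior optimal pairs in a neighborhood of one of them. Then the network is reciprocal for some positive weights $N_i$.

## 4. Numerical Example

Both examples have identical agents with $N_i=\gamma=1$ and $\bar x=1/2$. All values are computed in closed form.

First, take a star with one hub and 99 leaves, and rate $1/2$ in both directions on each edge. Under the threshold rule, the leaves settle at level $1/5$ with effort $1$, and the hub stays at the cap with effort $9.9$. The average cost is $8.9$, and by Theorem 2(a) no safe policy does better. In comparison, the cheapest constant allocation with reproduction number at most one costs $23.75$. The least common effort whose endemic state respects the cap costs about $239.5$.

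Second, take two agents with $\beta_{12}=2K$, $\beta_{21}=2$ and no self-loops. The threshold rule settles at efforts $(K,1)$ and is optimal for $1\le K\le2$. For $K=8$, a planner can hold the levels $(1/2,1/4)$ with efforts $(4,3)$. The ratio of total efforts is $9/7=\kappa(8,1/2)$, so by Theorem 3(ii) this plan attains $E^*$.

## 5. Conclusion

For identical agents on a connected reciprocal network, central coordination does not lower the long-run cost of enforcing an infection cap. When all caps bind, this remains true up to the sharp asymmetry $1/(1-\bar x)$, and the worst-case loss beyond it is given by (9). The analysis assumes deterministic dynamics, undelayed measurements and no upper limit on effort. The optimal policy for caps and costs outside the two cases of Theorem 2 remains open.

## References

Angeli, D., Amrit, R., and Rawlings, J.B. (2012). On average performance and stability of economic model predictive control. *IEEE Trans. Automatic Control*, 57(7).

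Angluin, D. (1980). Local and global properties in networks of processors. *Proc. 12th ACM Symposium on Theory of Computing*.

Blanchini, F., Franco, E., Giordano, G., Mardanlou, V., and Montessoro, P.L. (2016). Compartmental flow control: Decentralization, robustness and optimality. *Automatica*, 64.

Caiza, J.I., Qin, J., and Paré, P.E. (2026). Local reproduction numbers for analysis and optimal mitigation of epidemic processes. arXiv:2610.09066.

Enyioha, C., Jadbabaie, A., Preciado, V.M., and Pappas, G.J. (2015). Distributed resource allocation for epidemic control. arXiv:1501.01701.

Filippov, A.F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Friedland, S. and Karlin, S. (1975). Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Mathematical Journal*, 42(3).

Lajmanovich, A. and Yorke, J.A. (1976). A deterministic model for gonorrhea in a nonhomogeneous population. *Mathematical Biosciences*, 28.

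Ma, Q., Liu, Y.-Y., and Olshevsky, A. (2020). Optimal lockdown for pandemic control. arXiv:2010.12923.

Miclo, L., Spiro, D., and Weibull, J. (2022). Optimal epidemic suppression under an ICU constraint: An analytical solution. *Journal of Mathematical Economics*, 101.

Neely, M.J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Nowzari, C., Preciado, V.M., and Pappas, G.J. (2016). Analysis and control of epidemics. *IEEE Control Systems Magazine*, 36(1).

Preciado, V.M., Zargham, M., Enyioha, C., Jadbabaie, A., and Pappas, G.J. (2013). Optimal vaccine allocation to control epidemic outbreaks in arbitrary networks. arXiv:1303.3984.

Preciado, V.M., Zargham, M., Enyioha, C., Jadbabaie, A., and Pappas, G.J. (2014). Optimal resource allocation for network protection against spreading processes. *IEEE Trans. Control of Network Systems*, 1(1).

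Samadi, S., Butler, B.A., and Paré, P.E. (2026). Robust safety-critical control of networked SIR dynamics. arXiv:2602.02452.

Schwenk, A.J. (1986). Tight bounds on the spectral radius of asymmetric nonnegative matrices. *Linear Algebra and its Applications*, 75.

Talaei, M., Olshevsky, A., White, L.F., and Paschalidis, I.Ch. (2026). Network epidemic control via model predictive control: Extended version. arXiv:2604.13357.

Walsh, L., Ye, M., Anderson, B.D.O., and Sun, Z. (2023). Decentralised adaptive-gain control for eliminating epidemic spreading on networks. arXiv:2305.16658.

Wang, Y., Gracy, S., Ishii, H., and Johansson, K.H. (2021). Suppressing the endemic equilibrium in SIS epidemics: A state dependent approach. arXiv:2106.00122.

Wang, Y., Gracy, S., Uribe, C.A., Ishii, H., and Johansson, K.H. (2022). A state feedback controller for mitigation of continuous-time networked SIS epidemics. arXiv:2210.04169.

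Ye, M., Liu, J., Anderson, B.D.O., and Cao, M. (2022). Applications of the Poincaré–Hopf theorem: Epidemic models and Lotka–Volterra systems. *IEEE Trans. Automatic Control*, 67(4).

## Appendix

We begin with four lemmas, none of which needs reciprocity. The first treats both rules (5) and (10). For (5), set $\alpha=0$, so that $\xi=x$ and $\theta_i=\gamma_i$.

Let $U_i(s)=\{u\ge1:p_i(s)\in\partial C_i(u)\}$ and $\bar s_i=\sup\{s:p_i(s)<\bar p_i\}$. Assumption 2 has the following elementary consequences.

- For $0<s<\bar s_i$, the set $U_i(s)$ is a nonempty compact interval. Its minimum $\hat u_i(s)$ tends to $1$ as $s\to0$.
- If $s<s'$, $u\in U_i(s)$ and $u'\in U_i(s')$, then $u\le u'$. Hence $U_i(s)$ has more than one element for only countably many $s$.
- Put $\hat b_i=1/\hat u_i$ on $(0,\bar s_i)$ and $\hat b_i=0$ beyond, and let $\mathcal B_i(s)=[\hat b_i(s+),\hat b_i(s-)]$. The nonzero elements of $\mathcal B_i(s)$ are exactly the reciprocals of the elements of $U_i(s)$.

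**Lemma 1.** Let $B(t)$ be nonnegative, measurable and bounded, and let Assumptions 2 and 3 hold. Then the closed loop has a solution on $[0,\infty)$. Define

$$V_i(s)=\int_0^s\frac{p_i(r)\hat u_i(r)}{\theta_ir}\,dr.$$

Along every solution, $\xi_i$ and $V_i(\xi_i)$ are bounded and locally absolutely continuous, and

$$\frac{d}{dt}V_i(\xi_i)=\frac{p_i(\xi_i)}{\theta_i\xi_i}(1-x_i)(B\xi)_i-p_i(\xi_i)u_i. \tag{14}$$

*Proof:* Put $f_i=(1-e^{-\alpha t}\xi_i)(B(t)\xi)_i$, and consider the inclusion $\dot\xi_i\in\mathcal B_i(\xi_i)f_i-\theta_i\xi_i$. Its right-hand side has nonempty compact convex values, and it is locally bounded, measurable in $t$ and upper semicontinuous in $\xi$. Such an inclusion has an absolutely continuous local solution (Filippov, 1988, §7). The solution extends to all times, because $x$ stays in a compact subset of $(0,1)^n$ on bounded time intervals.

Define $b_i=(\dot\xi_i+\theta_i\xi_i)/f_i$ where $f_i>0$, and $b_i=\hat b_i(\xi_i-)$ elsewhere. Since $\dot\xi_i<0$ above $\bar s_i$, we have $\xi_i\le\bar s_i$. Hence $b_i=0$ is possible only when $\xi_i=\bar s_i$. On that set of times $\dot\xi_i=0$ almost everywhere, whereas $b_i=0$ forces $\dot\xi_i<0$. So $u_i=1/b_i\in U_i(\xi_i)$ almost everywhere, which proves existence.

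Now take any solution. Under (5), $\xi<\mathbf 1$. Under (10), $\hat b_i(s)\to0$ as $s\to\infty$, so $\max_i\xi_i$ decreases whenever it is large. In both cases $\xi$ and $f_i$ are bounded.

If $\hat u_i$ is bounded on $(0,\bar s_i)$, then $\bar p_i<\infty$, and we set $s_i=\bar s_i$. Otherwise, choose $s_i\in(\xi_i(0),\bar s_i)$ with $\theta_is_i\hat u_i(s_i)>\sup_tf_i$. In either case $\xi_i\le s_i$ at all times, and $V_i$ is Lipschitz on $[0,s_i]$. Outside a countable set of levels, $V_i'(\xi_i)=p_i(\xi_i)u_i/(\theta_i\xi_i)$, and the chain rule gives (14). At almost all times spent on that countable set, $\dot\xi_i=0$ and both sides of (14) vanish. ∎

An *equilibrium pair* is a pair $(x^*,u^*)\in(0,1)^n\times[1,\infty)^n$ such that $\gamma_iu_i^*x_i^*=(1-x_i^*)(Bx^*)_i$ for all $i$.

**Lemma 2.** Let $(x^*,u^*)$ be an equilibrium pair, let $\delta=\min_i\gamma_ix_i^*$, and let $v$ be a policy. Put $R=\max_iy_i/x_i^*$ and $r=\min_iy_i/x_i^*$.

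(a) If $v_i\ge u_i^*$ whenever $y_i>x_i^*$, then $\dot R\le-\delta R(R-1)$ whenever $R>1$.

(b) If $v_i\le u_i^*$ whenever $y_i<x_i^*$, then $\dot r\ge\delta r(1-r)$ whenever $r<1$.

*Proof:* For almost every $t$, $\dot R=\dot y_i/x_i^*$ for a maximizing index $i$. If $R>1$, then $v_i\ge u_i^*$ and $(By)_i\le R(Bx^*)_i$. Therefore

$$\dot R\le\gamma_iR\Big(\frac{1-Rx_i^*}{1-x_i^*}-1\Big)\le-\delta R(R-1).$$

Part (b) follows in the same way with a minimizing index. ∎

**Lemma 3.** Under Assumptions 1–3, the rule (5) has a unique equilibrium pair $(x^*,u^*)$ with $u_i^*\in U_i(x_i^*)$. Every closed-loop solution converges to $x^*$ exponentially, and $J_T(u)-TC(u^*)$ is bounded in $T$.

*Proof:* For $f>0$, let

$$\psi_i(f)=\sup\Big\{s\in(0,1):\frac{\gamma_is}{(1-s)f}<\hat b_i(s)\Big\}\in(0,1).$$

At $s=\psi_i(f)$, the fraction belongs to $\mathcal B_i(s)$. The function $\psi_i$ is nondecreasing, and $\psi_i(f)/f\to1/\gamma_i$ as $f\to0$. Let $\omega$ be a positive Perron vector of $\operatorname{diag}(\gamma_i)^{-1}B$. Since $R_0>1$, the monotone map $x\mapsto(\psi_i((Bx)_i))_i$ sends the box $[\varepsilon\omega,\mathbf 1]$ into itself for small $\varepsilon>0$. By Tarski's theorem it has a fixed point, which gives the required pair.

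By monotonicity of $U_i$, both parts of Lemma 2 apply to every closed-loop solution, including any other equilibrium. This gives exponential convergence and uniqueness.

For the cost, convexity yields

$$p_i(x_i^*)(u_i-u_i^*)\le C_i(u_i)-C_i(u_i^*)\le p_i(x_i)(u_i-u_i^*).$$

By (14), the right-hand side equals

$$\big[\lambda N_ix_i(Bx)_i-p_i(x_i)u_i^*\big]-\frac{d}{dt}V_i(x_i).$$

The bracket is smooth in $x$ and vanishes at $x^*$, so it decays exponentially. Hence the right-hand side has a bounded integral.

The effort is essentially bounded. Indeed, at almost every time, either $x_i<s_i$ and $u_i=\hat u_i(x_i)$, or $\dot x_i=0$ and $u_i=(1-x_i)(Bx)_i/(\gamma_ix_i)$. Thus the two outer terms above differ by an exponentially decaying function, and the claim follows. ∎

The next lemma shows that a pair of agents gains nothing from oscillating.

**Lemma 4.** Let $F,G:\mathbb R\to(0,\infty)$ be continuous with $F+G\ge Q\ge0$. Let $z_1,z_2$ be absolutely continuous on $[0,T]$ with $\dot z_1,\dot z_2>-\gamma$. Then

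$$\int_0^T\Big[\frac{F(z_2-z_1)}{1+\dot z_1/\gamma}+\frac{G(z_2-z_1)}{1+\dot z_2/\gamma}\Big]dt\ \ge\ Q\Big[T-\frac{\max_kz_k(T)-\min_kz_k(0)}{\gamma}\Big].$$

*Proof:* Let $\phi=F/(F+G)$ and $W=z_2-\int_0^{z_2-z_1}\phi(s)\,ds$. Then $W$ lies between $z_1$ and $z_2$, and $\dot W=\phi\dot z_1+(1-\phi)\dot z_2$. Since $1/(1+a)\ge1-a$ for $a>-1$, the integrand is at least

$$Q\Big[\frac{\phi}{1+\dot z_1/\gamma}+\frac{1-\phi}{1+\dot z_2/\gamma}\Big]\ge Q\,(1-\dot W/\gamma).$$

Integration gives the claim. ∎

We record one identity. Fix an equilibrium pair and a policy $v$. Let $z_i=\log(y_i/x_i^*)$, and let $P$ be the stochastic matrix with entries $P_{ij}=\beta_{ij}x_j^*/(Bx^*)_i$. Then (1) reads

$$1+\frac{\dot z_i}{\gamma_i}=\frac{u_i^*}{v_i}\,\frac{1-y_i}{1-x_i^*}\sum_jP_{ij}e^{z_j-z_i}>0. \tag{15}$$

**Proof of Theorem 1:** Existence, uniqueness and convergence follow from Lemma 3. Put $\pi_i=p_i(x_i^*)u_i^*=\lambda N_ix_i^*(Bx^*)_i$. By reciprocity, $\pi_iP_{ij}=\lambda N_i\beta_{ij}x_i^*x_j^*$ is symmetric in $i$ and $j$. Hence $\sum_{i,j}\pi_iP_{ij}(z_j-z_i)=0$.

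Take logarithms in (15). By $\log(1+a)\le a$ and Jensen's inequality,

$$\frac{\dot z_i}{\gamma_i}\ge-\log\frac{v_i}{u_i^*}+\log\frac{1-y_i}{1-x_i^*}+\sum_jP_{ij}(z_j-z_i).$$

Moreover, (5) gives

$$C_i(v_i)-C_i(u_i^*)\ge p_i(x_i^*)(v_i-u_i^*)\ge\pi_i\log\frac{v_i}{u_i^*}.$$

Multiply the first inequality by $\pi_i$, sum over $i$ and use the second. This yields

$$C(v)+H(y)\ge C(u^*)+H(x^*)-\sum_i\frac{\pi_i}{\gamma_i}\dot z_i.$$

Since $y_i(T)<1$, integration gives

$$J_T(v)+\int_0^TH(y)\,dt\ \ge\ T\big[C(u^*)+H(x^*)\big]-\sum_i\frac{\pi_i}{\gamma_i}\log\frac1{x_i(0)}. \tag{16}$$

By Lemma 3, the left-hand side of (7) differs from $T[C(u^*)+H(x^*)]$ by a bounded amount. This proves (7). The last claim follows from (16) and Lemma 3, because $H$ is continuous and increasing. ∎

**Proof of Theorem 2:** *Case (a).* The threshold rule is a price rule, so (16) holds. Let $v$ be safe. If $y_i>x_i^*$, then $x_i^*<\bar x_i$, and so $u_i^*=1\le v_i$. Lemma 2(a) then gives $y_i(t)\le x_i^*+Me^{-\delta t}$, with $M$ independent of $v$.

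The function $H$ is increasing and Lipschitz below the caps. Hence $\int_0^T[H(y)-H(x^*)]\,dt$ is bounded above, uniformly in $T$ and $v$. By (16), $J_T(v)\ge TC(u^*)-D'$ for a constant $D'$. Lemma 3 completes the proof.

*Case (b).* Under the threshold rule, $u_i=1$ below the cap. At the cap, $\dot x_i=0$ almost everywhere, so $u_i=(1-\bar x_i)(Bx)_i/(\gamma\bar x_i)\le\bar u_i$. Thus $J_T(u)\le TC(\bar u)$.

Let $v$ be safe, and apply (15) to the equilibrium pair $x_i^*=\bar x_i$, $u_i^*=\bar u_i$. Then $w_{ij}=c_i\bar u_iP_{ij}$ and $z\le0$. Consequently $y_i=\bar x_ie^{z_i}\le\bar x_i\min\{1,e^{z_i-z_j}\}$ for every $j$. Define

$$g_i(s)=e^s\quad(s\le0),\qquad g_i(s)=\frac{e^s-\bar x_i}{1-\bar x_i}\quad(s\ge0).$$

The bound on $y_i$ gives $\frac{1-y_i}{1-\bar x_i}e^{z_j-z_i}\ge g_i(z_j-z_i)$. Solving (15) for $v_i$ and summing, we obtain

$$\sum_ic_iv_i\ \ge\ \frac12\sum_{i,j}\Big[\frac{w_{ij}\,g_i(z_j-z_i)}{1+\dot z_i/\gamma}+\frac{w_{ji}\,g_j(z_i-z_j)}{1+\dot z_j/\gamma}\Big]. \tag{17}$$

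For $s\le0$ and $\tau=e^s$, condition (8) implies

$$w_{ij}g_i(s)+w_{ji}g_j(-s)-(w_{ij}+w_{ji})=(1-\tau)\Big[\frac{w_{ji}}{\tau(1-\bar x_j)}-w_{ij}\Big]\ge0.$$

The case $s\ge0$ follows by exchanging $i$ and $j$.

By (8), $w_{ij}$ and $w_{ji}$ vanish together. Apply Lemma 4 to each nonzero term of (17), with $Q=w_{ij}+w_{ji}$. Since $\sum_jw_{ij}=c_i\bar u_i$, this gives

$$\int_0^T\sum_ic_i(v_i-\bar u_i)\,dt\ge-D,\qquad D=\frac1\gamma\Big(\sum_ic_i\bar u_i\Big)\max_k\log\frac{\bar x_k}{x_k(0)}.$$

Finally, $C(v)-C(\bar u)\ge\sum_ic_i(v_i-\bar u_i)$. Hence $J_T(v)\ge TC(\bar u)-D\ge J_T(u)-D$. ∎

**Proof of Theorem 3:** Choose $\lambda$ so that $p_i(\bar x)=N_i$. By Lemma 3, $E(u)=\sum_iN_iu_i^*$. Let $v$ be a safe policy.

*Step 1: Proof of (i).* Write $\kappa=\kappa(K,0)$, $c_i=p_i(x_i^*)$ and $w_{ij}=c_iu_i^*P_{ij}=\lambda N_i\beta_{ij}x_i^*x_j^*$. By (2), $w_{ij}\le Kw_{ji}$ for all $i,j$. Hence, for all real $s$,

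$$w_{ij}e^s+w_{ji}e^{-s}\ge2\sqrt{w_{ij}w_{ji}}\ge(w_{ij}+w_{ji})/\kappa.$$

As in Theorem 2(a), Lemma 2(a) gives $\limsup_ty_i(t)\le x_i^*$. So for each $\varepsilon\in(0,1)$ and all large $t$, (15) yields

$$c_iv_i\ge(1-\varepsilon)\sum_j\frac{w_{ij}e^{z_j-z_i}}{1+\dot z_i/\gamma}.$$

Pair the terms as in (17), apply Lemma 4, and use that $z$ is bounded above. Letting $\varepsilon\to0$, we get

$$\liminf_{T\to\infty}\frac1T\int_0^T\sum_ic_i(\kappa v_i-u_i^*)\,dt\ge0.$$

For each $i$, either $c_i=N_i$, or $c_i<N_i$ and $u_i^*=1\le\kappa v_i$. Replacing $c_i$ by $N_i$ therefore preserves the inequality. This proves (i).

*Step 2: The bound in (ii).* Under Assumption 4, the equilibrium pair is $(\bar x\mathbf 1,\bar u)$. Inequality (17) was derived without using (8), so it holds with $c_i=N_i$ and a common function $g$.

Let $s\le0$ and $\tau=e^s$. Since $g(s)\le1\le g(-s)$ and $w_{ij}\le Kw_{ji}$, every nonzero pair satisfies

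$$\frac{w_{ij}g(s)+w_{ji}g(-s)}{w_{ij}+w_{ji}}\ \ge\ \frac{K(1-\bar x)\tau+1/\tau-\bar x}{(K+1)(1-\bar x)}.$$

Over $\tau\in(0,1]$, the right-hand side is smallest at $\tau_*=\min\{1,(K(1-\bar x))^{-1/2}\}$, where it equals $1/\kappa(K,\bar x)$. The case $s\ge0$ is symmetric. Lemma 4 now gives $E(v)\ge\sum_iN_i\bar u_i/\kappa(K,\bar x)$.

*Step 3: Equality in (ii).* Every equilibrium pair $(y^\circ,v^\circ)$ with $y^\circ\le\bar x\mathbf 1$ gives $E^*\le\sum_iN_iv_i^\circ$. To see this, apply a large common effort, under which $\max_iy_i$ decreases exponentially, until $y\le y^\circ$. Then switch to $v^\circ$. By Lemma 2(a), this policy is safe.

Take two agents with $N_i=1$, no self-loops, $\beta_{12}=K\beta$ and $\beta_{21}=\beta$, where $\beta=\gamma/(1-\bar x)$. Assumptions 1 and 4 hold, with $\bar u=(K,1)$. The levels $y^\circ=(\bar x,\tau_*\bar x)$ form an equilibrium pair with

$$v^\circ=\Big(K\tau_*,\ \frac{1/\tau_*-\bar x}{1-\bar x}\Big)\ge\mathbf 1.$$

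The total effort of this pair is $(K+1)/\kappa(K,\bar x)$, so equality holds.

*Step 4: Proof of (iii).* Keep the same $\beta$, and take a path of $n$ agents with $N_i=1$ and

$$\beta_{i,i+1}=K\beta,\qquad\beta_{i+1,i}=\beta,\qquad\beta_{11}=\beta,\qquad\beta_{nn}=K\beta.$$

All row sums equal $(K+1)\beta$. Start all agents at the same level. Copying the closed-loop solution of a single agent with self-infection rate $(K+1)\beta$ to every agent gives a solution on the path, and by uniqueness it is the only one. By Theorem 2(b) for that single agent, its mean effort is at least $K+1$. Hence the controller has $E\ge n(K+1)$.

Now let $y_i^\circ=\bar xK^{-(i-1)/2}$. The ratio $(By^\circ)_i/(\beta y_i^\circ)$ equals $2\sqrt K$ at interior agents, and $1+\sqrt K$ and $K+\sqrt K$ at the two ends. The efforts $v_i^\circ=(1-y_i^\circ)(By^\circ)_i/(\gamma y_i^\circ)$ are at least one, so Step 3 gives

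$$E^*\le\frac{2\sqrt K\,(n-1)+K+1}{1-\bar x}.$$

Letting $n\to\infty$ proves (iii). ∎

**Proof of Theorem 4:** By Lemma 1, $\xi$ is bounded, so $x=O(e^{-\alpha t})$. Fix $t$, and write $\kappa=\kappa(K,0)$, $S_{ij}=N_i\beta_{ij}(t)$ and $M=\kappa\operatorname{diag}(\theta_iv_i)^{-1}B(t)$. By (11), $\rho(M)\le1$. For $\varepsilon>0$, the vector $r=((1+\varepsilon)I-M)^{-1}\mathbf 1$ is therefore positive and satisfies $Mr\le(1+\varepsilon)r$.

By (2) and the inequality between arithmetic and geometric means,

$$(S_{ij}+S_{ji})\xi_i\xi_j\le2\kappa\sqrt{S_{ij}S_{ji}}\,\xi_i\xi_j\le\kappa\Big(S_{ij}\frac{r_j}{r_i}\xi_i^2+S_{ji}\frac{r_i}{r_j}\xi_j^2\Big).$$

Summing over $i,j$ and letting $\varepsilon\to0$ gives

$$\lambda\,\xi^TS\xi\le\lambda\sum_iN_i\theta_iv_i\xi_i^2=\sum_ip_i(\xi_i)v_i.$$

Let $V=\sum_iV_i(\xi_i)$. By (14) and (10),

$$\dot V\le\lambda\,\xi^TS\xi-\sum_ip_i(\xi_i)u_i\le\sum_ip_i(\xi_i)(v_i-u_i)\le C(v)-C(u).$$

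Since $V\ge0$, integration gives $J_T(u)\le J_T(v)+V(0)$. Finally,

$$V_i(x_i(0))=\lambda N_i\int_0^{x_i(0)}s\,\hat u_i(s)\,ds\le\frac\lambda2N_i\,x_i(0)^2\,u_i^0.\qquad∎$$

**Proof of Theorem 5:** *Step 1: The interior optimal pairs.* For $\zeta\in\mathbb R^n$, with $e^\zeta$ taken entrywise, put

$$u_i(\zeta)=\frac{(Be^\zeta)_i}{\theta_ie^{\zeta_i}},\qquad P_{ij}(\zeta)=\frac{\beta_{ij}e^{\zeta_j}}{(Be^\zeta)_i}.$$

By the Perron–Frobenius theorem, a positive vector $u$ meets the spectral constraint in (13) if and only if $u\ge u(\zeta)$ for some $\zeta$. An interior optimum must therefore equal $u(\zeta)$ for some $\zeta$, and this $\zeta$ is a local minimizer of the convex function $\sum_ic_iu_i(\zeta)$. The gradient of this function is $P^T\pi-\pi$, where $\pi_i=c_iu_i(\zeta)$. Conversely, a zero of the gradient is a global minimizer.

Hence the interior optimal pairs are exactly the pairs

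$$u=u(\zeta)>\mathbf 1,\qquad c_i=\pi_i/u_i,\qquad\pi=e^\mu\pi^0(\zeta),\qquad\mu\in\mathbb R,$$

where $\pi^0(\zeta)$ is the stationary distribution of $P(\zeta)$. By irreducibility, $\pi^0$ is positive and smooth in $\zeta$. Such pairs exist: if $e^\zeta$ is the Perron vector of $\operatorname{diag}(\theta_i)^{-1}B$, then $u(\zeta)\ge R_0\mathbf 1$. A rule implements the pair if and only if the vector $\chi$ is a multiple of $e^\zeta$.

*Step 2: Sufficiency.* On a reciprocal network, $\pi_i^0$ is proportional to $N_ie^{\zeta_i}(Be^\zeta)_i=N_i\theta_iu_ie^{2\zeta_i}$. Therefore $\sqrt{c_i/(\lambda N_i\theta_i)}$ is proportional to $e^{\zeta_i}$, as required.

*Step 3: Necessity.* Let $a_i=\log u_i$ and $q_i=\log\pi_i$. Then $\log\chi_i$ is a continuously differentiable function of $(q_i,a_i)$ alone. By hypothesis, $\log\chi-\zeta\in\mathbb R\mathbf 1$ for all $(\zeta,\mu)$ in an open set. Differentiating at a point of this set gives

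$$D_1\,dq+D_2\,da-d\zeta\in\mathbb R\mathbf 1, \tag{18}$$

where $D_1$ and $D_2$ are diagonal. Varying $\mu$ alone gives $dq=\mathbf 1$ and $da=d\zeta=0$. Hence $D_1=\sigma I$ for a scalar $\sigma$.

Let $P^\dagger$ be the adjoint of $P$ for the inner product $\langle f,g\rangle=\sum_i\pi_if_ig_i$, so that $P^\dagger_{ji}=\pi_iP_{ij}/\pi_j$. Put $L=P-I$. Then $L^\dagger\mathbf 1=0$ and $da=L\,d\zeta$. Differentiating $\sum_i\pi_iP_{ij}=\pi_j$, with $dP_{ij}=P_{ij}\big(d\zeta_j-(P\,d\zeta)_i\big)$, gives

$$L^\dagger dq=(P^\dagger P-I)\,d\zeta.$$

Apply $L^\dagger$ to (18). Since $d\zeta$ is arbitrary,

$$L^\dagger=\sigma(P^\dagger P-I)+L^\dagger D_2L.$$

The right-hand side is self-adjoint, so $P=P^\dagger$. That is, $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$. With $N_i=\pi_i/\big(e^{\zeta_i}(Be^\zeta)_i\big)$, this is $N_i\beta_{ij}=N_j\beta_{ji}$. ∎
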